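\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\FE}{\mathcal F_E}
\newcommand{\J}{\mathcal J}
\newcommand{\pr}{\mathbb P}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp particle rates for the $E$-optimal steepest-ascent flow\\ in first-order regression on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
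Shi, Toh, Tong and Wong introduced a constrained Wasserstein steepest-ascent flow for the $E$-criterion and proved that its limit points are stationary. We study how far this guarantee can be improved for the first-order regression model on a cube of fixed dimension. Started from $N$ independent uniform particles, the continuous-time flow reaches an expected optimality gap of $O(N^{-1})$ in time $O(\log N)$. For odd $N$, no equal-weight design has a gap of smaller order. The rate is lost on smoothing. From the same particles, the projected gradient flow of any twice continuously differentiable criterion with positive definite gradient and the symmetries of the cube stops at an $E$-gap of order at least $N^{-1/2}$, in probability. This class includes $D$- and $A$-optimality. After rounding to the vertices, the $E$-flow also outperforms the $D$-flow in the $D$-criterion, with a loss of order $N^{-2}$ against at least $N^{-1}$. Finally, the $E$-flow converges to an optimal design from every density sufficiently close to uniform in the supremum norm. Each of the smooth flows fails to do so from some such density, and the $E$-flow can fail when closeness is dropped.
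\end{abstract}

\section{Introduction}

An approximate design consists of support points and weights. Classical design algorithms adjust the weights directly. Particle methods instead move points of equal mass, so the weight of a support point is the fraction of the particles that happen to arrive there. When the optimal support points are isolated, it is not clear why these fractions should be correct. With $N$ random particles, one would expect at best a sampling error of order $N^{-1/2}$. This paper shows, for the standard two-level factorial setting, that the expectation is right for smooth criteria and wrong for the $E$-criterion.

Let $\Omega=[-1,1]^k$ with $k\ge1$ fixed, and let $f(x)=(1,x_1,\ldots,x_k)^\T$. A design $\rho$ is a probability measure on $\Omega$. Its information matrix and $E$-criterion are
\[
M_\rho=\int ff^\T d\rho=\begin{pmatrix}1&\mu^\T\\ \mu&S\end{pmatrix},
\qquad \FE(\rho)=\lambda_{\min}(M_\rho).
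\]
Since the diagonal entries of $M_\rho$ are at most one, the $E$-, $D$- and $A$-optimal designs are exactly those with $M_\rho=I$. They are supported on the vertices, with weights that make the factors balanced and pairwise orthogonal. We call $u=1-\FE(\rho)$ the gap.

Wasserstein gradient flows for the $A$- and $D$-criteria were proposed by \citet{jin}, and \citet{makinen} studied a Bayesian counterpart. Both papers give first-order conditions. The closest work is that of \citet{shi}, who constructed a steepest-ascent flow for the nonsmooth $E$-criterion and proved that its limit points are stationary. They also bounded the gap of the best equal-weight $N$-point design by a multiple of $N^{-1/\max(4,k)}$, with a logarithmic factor when $k=4$. Designs with gap $O(N^{-1})$ exist by classical rounding \citep{pr}. None of these results bounds the gap of the design that the flow produces. Global guarantees for Wasserstein flows without diffusion are known in other settings. \citet{cb} use a homogeneity that in effect lets particles change their weights, and \citet{lr} treat interaction energies on closed manifolds that are minimized by the uniform measure. Neither feature is present here.

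We obtain the following results for the model above.

\smallskip\noindent
(i) From $N$ independent uniform particles, the $E$-flow attains an expected gap of $O(N^{-1})$ by time $k\log N$, with an exponential tail bound (Theorem~\ref{thm:particles} and Corollary~\ref{cor:rate}). The order in $N$ cannot be improved for odd $N$ (Proposition~\ref{prop:odd}).

\smallskip\noindent
(ii) From the same particles, the flow of every smooth symmetric criterion, in the sense of Definition~\ref{def:smooth}, ends with an asymptotically normal imbalance of exact order $N^{-1/2}$ (Theorem~\ref{thm:smooth}). Consequently the rounded output of the $E$-flow beats that of the $D$-flow in the $D$-criterion by a factor of order at least $N$.

\smallskip\noindent
(iii) For initial densities close to uniform in the supremum norm, limit-point stationarity improves to exponential convergence to an $E$-optimal design (Theorem~\ref{thm:density}). The smooth flows do not have this property, and the closeness assumption cannot be dropped (Proposition~\ref{prop:fail}).

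\medskip
The mechanism is a persistent tie. After a short transient the smallest eigenvalue has multiplicity $k$, and the flow preserves this multiplicity while coordinates freeze at $\pm1$. The coordinates that remain free absorb the sampling error of the frozen ones. This resembles the rounding procedure of \citet{bf} and the cube method of \citet{dt}. In those methods balance is imposed as a constraint, whereas here we must prove that steepest ascent maintains it. The contrast between (i) and (ii) has a precedent in sequential allocation, where the discontinuous biased coin of \citet{efron} keeps the imbalance tight and the smooth rules of \citet{wei} do not.

\medskip
\textit{Notation.} The uniform distribution on $\Omega$ is $U$. For vectors and matrices, $|\cdot|$ is the sum of the absolute entries and $\|\cdot\|$ is the Euclidean norm. The norm of $L^2(\rho;\R^k)$ is $\|\cdot\|_\rho$, and $I_{ij}$ is the Kronecker symbol. We put $\chi(z)=\max\{-1,\min(1,z)\}$. Rounding a design means replacing each coordinate by its sign, with $\sgn(0)=1$. A box is a product of $k$ intervals. Positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change between occurrences. Unless stated otherwise, they depend only on $k$ and on the criterion.

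\section{Lower bounds for particle designs and smooth flows}\label{sec:smooth}

\subsection{Equal-weight particle designs}

We begin with bounds that hold however the design is computed.

\begin{proposition}[Parity bound]\label{prop:odd}
For every design, each entry of $M_\rho-I$ has absolute value at most $u$, and $1-\det M_\rho\ge1-S_{11}+\mu_1^2$. For an equal-weight $N$-point design with $N$ odd,
\[
u\ge\frac1{2N},\qquad 1-\det M_\rho\ge\frac1{4N^2}.
\]
\end{proposition}

\begin{proof}
The matrix $M_\rho-(1-u)I$ is positive semidefinite with diagonal entries in $[0,u]$, which gives the first claim. The second is Fischer's determinant inequality. Rounding changes $\mu_1$ by at most $\int(1-|x_1|)\,d\rho\le1-S_{11}$, and a sum of an odd number of signs is nonzero. Hence $|\mu_1|+1-S_{11}\ge1/N$, and both bounds follow.
\end{proof}

\subsection{The flows}

For a positive semidefinite matrix $G$ of order $k+1$, write
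\[
G=\begin{pmatrix}g_0&g^\T\\ g&K\end{pmatrix},
\qquad a_G(x)=\nabla\{f(x)^\T Gf(x)\}=2(Kx+g).
\]
Let $\Pi$ denote projection onto the tangent cone of $\Omega$ at the current point. It sets to zero any component that points out of the cube. All the flows considered have the form
\begin{equation}\label{eq:flow}
\rho_s=X(s,\cdot)_\#\rho_0,\qquad \partial_sX=\Pi a_{G_s}(X),\qquad X(0,x)=x.
\end{equation}
Given a bounded measurable $s\mapsto G_s$, this equation has a unique solution for every $x\in\Omega$. The solution is Lipschitz in $x$ on bounded time intervals, by monotonicity of the normal cone.

In the \emph{$E$-flow} of \citet{shi}, $G_s$ minimizes $\|\Pi a_G\|_{\rho_s}$ over
\[
\mathcal G(M_{\rho_s})=\{G\succeq0:\ \tr G=1,\ \tr(GM_{\rho_s})=\lambda_{\min}(M_{\rho_s})\}.
\]
We denote the minimum by $m_\Omega(\rho_s)$. The next lemma follows from standard monotone operator theory. Its proof, like all proofs omitted from the main text, is in the appendices.

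\begin{lemma}[Well-posedness]\label{lem:exist}
From every design there is a unique $E$-flow $(\rho_s)_{s\ge0}$. It satisfies $d\FE(\rho_s)/ds=m_\Omega(\rho_s)^2$ almost everywhere, and $m_\Omega(\rho_{s'})\le e^{2(s'-s)}m_\Omega(\rho_s)$ for $s'\ge s$.
\end{lemma}

\begin{definition}[Smooth symmetric criterion]\label{def:smooth}
A smooth symmetric criterion is a $C^2$ function $\Phi$ on the positive definite matrices such that $\nabla\Phi$ is positive definite and $\Phi$ is invariant under permutations and sign changes of the factors. Its flow is \eqref{eq:flow} with $G_s=\nabla\Phi(M_{\rho_s})$.
\end{definition}

Examples are $\log\det M$, $-\tr M^{-p}$ for $p>0$, and the smoothed minimum $-\varepsilon\log\tr\exp(-M/\varepsilon)$ for fixed $\varepsilon>0$. Since $\nabla\Phi$ is locally Lipschitz, the flow exists and is unique while $M_{\rho_s}$ is positive definite.

\subsection{Straightened coordinates}

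We use the clock $t$ defined by $dt/ds=2\tr(K_s)/k$. Quantities with argument $t$ are measured in this clock, and a dot denotes $d/dt$. Equation \eqref{eq:flow} becomes
\[
\dot X=v(t,X),\qquad v(t,x)=\Pi\{(I+H)x+h\},\qquad I+H=\frac{kK}{\tr K},\quad h=\frac{kg}{\tr K}.
\]
Thus $H$ is symmetric, $\tr H=0$ and $I+H\succeq0$. We call $(H,h)$ the control and put $\eta=|H|+|h|$. The control is \emph{$\tau$-admissible} on $[0,T]$ if, almost everywhere, $\eta\le3k^2$ on $[0,T]$ and $\eta\le1/2$ on $[\tau,T]$.

Set $X_0=x_0=1$ and $H_{i0}=h_i$. For $1\le i\le k$ and $0\le j\le k$, define
\begin{gather*}
\alpha_i(t)=\exp\Bigl\{-\int_0^t(1+H_{ii})\Bigr\},\qquad
\Theta_{ij}(t)=\int_0^t\alpha_i(I_{ij}+H_{ij}),\\
w_i(t,x)=x_i+\sum_{j\ne i}\int_0^tX_j(\sigma,x)\,d\Theta_{ij}(\sigma),\qquad
\beta(t)=\sum_i\sum_{j\ne i}\int_0^t\alpha_i|H_{ij}|.
\end{gather*}
The sums over $j\ne i$ include $j=0$. Then
\[
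\Theta_{ii}=1-\alpha_i,\qquad \alpha_i\le1,\qquad \prod_i\alpha_i=e^{-kt},\qquad |w(t,x)-x|\le\beta(t).
\]
Let $\J_t(a)$ be the class of boxes with at least one side contained in $[-ae^{-t},ae^{-t}]$.

\begin{lemma}[Straightening]\label{lem:straight}
There is $C_1\ge1$ such that the following holds for $0\le\tau\le c$, with $\tau'=C_1\tau$. Let the control be $\tau$-admissible on $[0,T]$.

\noindent(i) For $\tau'\le t\le T$ and all $x\in\Omega$, we have $X_i(t,x)=\chi\{w_i(t,x)/\alpha_i(t)\}$.

\noindent(ii) If $t\le T$ and $\beta(t)\le1/2$, then the law of $w(t,\cdot)$ under $U$ is supported in $2\Omega$ and has Lebesgue density at most $C$. Moreover,
\[
|U\{w(t,\cdot)\in J\}-U(J)|\le C\{\tau+\beta(t)\}e^{-t},\qquad J\in\J_t(4).
\]
\end{lemma}

A coordinate is called free when $|X_i|<1$. By (i), this happens when $w_i$ lies in the shrinking window $(-\alpha_i,\alpha_i)$. Part (ii) holds because $w$ is transported by a divergence-free field.

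\subsection{Limit points of smooth flows}

For a smooth criterion, the final imbalance is asymptotically a linear statistic of the initial design.

\begin{proposition}[Linear response]\label{prop:linear}
For each smooth symmetric criterion there is a bounded odd function $\psi$ on $[-1,1]$, continuous except for a nonzero jump at $0$, with the following property. Consider a sequence of initial designs $\rho_0$ and numbers $\kappa\to0$ such that

\noindent(a) $|(\rho_0-U)(J)|\le\kappa$ for all boxes $J$;

\noindent(b) $(\rho_0-U)(J)=o(\kappa)$ uniformly over boxes with a side of length at most $\kappa^{1/2}$.

\noindent Then the flow eventually exists for all times. Uniformly over its limit points $\rho_\infty$,
\[
\mu_i(\rho_\infty)=\int\psi(x_i)\,d\rho_0+o(\kappa),\qquad 1-S_{ii}(\rho_\infty)=o(\kappa).
\]
\end{proposition}

\begin{theorem}[Lower bound for smooth flows]\label{thm:smooth}
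Fix a smooth symmetric criterion.

\noindent(i) Start its flow from $N$ independent uniform particles. With probability tending to one the flow exists for all times. For any limit point $\rho_\infty$, rounded or not, $N^{1/2}\mu(\rho_\infty)$ converges in law to $\mathcal N(0,VI)$ with $V>0$. Hence, for each $\varepsilon>0$, there is $c_\varepsilon>0$ such that for all large $N$,
\[
\pr\bigl\{1-\FE(\rho_\infty)\ge c_\varepsilon N^{-1/2},\ \ 1-\det M_{\rho_\infty}\ge c_\varepsilon^2N^{-1}\bigr\}\ge1-\varepsilon.
\]

\noindent(ii) There is an odd polynomial $p$ such that, for all sufficiently small $\varepsilon\ne0$, the flow from $d\rho_0=\{1+\varepsilon p(x_1)\}\,dU$ has no limit point with $M=I$.
\end{theorem}

\begin{proof}
The boxes form a Donsker class \citep[Ch.~2]{vw}. By almost sure representation, we may assume that $N^{1/2}(\rho_0-U)$ converges uniformly over boxes to a bounded process that tends to zero uniformly as $U(J)\to0$. Conditions (a) and (b) then hold with $\kappa$ a random multiple of $N^{-1/2}$. Proposition~\ref{prop:linear} and the central limit theorem give the normal limit, with $V=\int\psi(x_1)^2\,dU>0$. Rounding changes $\mu_i$ by at most $1-S_{ii}=o(\kappa)$. The probability bound follows from Proposition~\ref{prop:odd}.

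For (ii), choose an odd polynomial with $\int p(x_1)\psi(x_1)\,dU\ne0$, and apply Proposition~\ref{prop:linear} with $\kappa=|\varepsilon|\max_{[-1,1]}|p|$.
\end{proof}

\section[Optimality of the constrained steepest-ascent flow]{Optimality of the constrained steepest-ascent flow}\label{sec:E}

\subsection{Persistence of the eigenvalue tie}

We first write the $E$-flow in feedback form. When $u>0$, put
\[
\theta=\mu/u,\qquad R=S-(1-u)I-u\theta\theta^\T.
\]
The matrix $R$ is a Schur complement of $M-(1-u)I$, so it is positive semidefinite. The eigenvectors of $M$ for the eigenvalue $1-u$ are the vectors $(-\theta^\T q,q^\T)^\T$ with $Rq=0$. Thus $R=0$ means that the smallest eigenvalue has multiplicity $k$. The set $\mathcal G(M)$ is parametrized by
\[
K\succeq0,\qquad RK=0,\qquad \tr K+\theta^\T K\theta=1,\qquad g=-K\theta.
\]

The \emph{lifetime} is the maximal initial time interval on which $u>0$ and $\|\theta\|<1$. During the lifetime $\tr K\ge1/2$, so $t\ge s/k$. Also $\eta\le3k^2$, because $|I+H|\le k^2$, and Lemma~\ref{lem:exist} gives
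\begin{equation}\label{eq:feedback}
h=-(I+H)\theta,\qquad -\dot u=\frac{2\|v\|_\rho^2}{k+\theta^\T(I+H)\theta}.
\end{equation}

The behaviour of the flow depends on how evenly the initial design fills the shrinking windows. We measure this by
\[
D(t)=e^t\sup_{J\in\J_t(2)}\bigl|(\rho_0-U)\{x:w(t,x)\in J\}\bigr|.
\]

\begin{definition}[Regular initial design]
Let $\delta$ be a positive, continuous and nondecreasing function, and let $0<\kappa\le\delta(0)$. The design $\rho_0$ is regular up to $T$ if $|M_{\rho_0}-M_U|\le\kappa$ and $D(t)\le\delta(t)$ for every $t<T$ in the lifetime.
\end{definition}

\begin{proposition}[Persistence of the tie]\label{prop:tie}
There are $\bar\delta>0$ and $C_2\ge1$ with the following property. Suppose that $\rho_0$ is regular up to $T$ and $\delta(T)\le\bar\delta$, and put $\tau=C_2\kappa$. Then the lifetime extends beyond $T$, the control is $\tau$-admissible on $[0,T]$, and
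\[
\beta+|\theta|+\max_i|e^t\alpha_i-1|+|e^tu-2/3|\le C\delta(t)\le1/3,\qquad 0\le t\le T.
\]
On $[\tau,T]$ we have $R=0$ and, almost everywhere, $\eta+|\dot\theta|\le C\delta(t)$ and $\|v\|_\rho^2\le Ce^{-t}$.
\end{proposition}

\begin{remark}
The proofs show where the two kinds of flow differ. When a fraction $\alpha$ of the coordinates is free, a smooth flow responds to an imbalance with $h\approx-\phi(\alpha)\mu$ for a bounded gain $\phi$. The imbalance is eventually reduced by the factor $\exp(-\int_0^\alpha\phi)$, which is positive. For the $E$-flow the gain is $1/u\approx3/(2\alpha)$, which is not integrable at zero.
\end{remark}

\subsection{Convergence from densities}

\begin{theorem}[Convergence to an optimal design]\label{thm:density}
There is $b>0$, depending only on $k$, with the following property. If $\rho_0$ has a density satisfying $|d\rho_0/dU-1|\le b$, then the $E$-flow converges in the $2$-Wasserstein distance $W_2$ to an $E$-optimal design, and
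\[
1-\FE(\rho_s)\le e^{-s/k},\qquad s\ge0.
\]
\end{theorem}

\begin{proof}
Take $\delta(t)=\kappa=C_3b$, with $C_3$ large and then $b$ small. The design is regular up to $0$. Suppose that it is regular up to $t$. By Proposition~\ref{prop:tie}, Lemma~\ref{lem:straight}(ii) and uniform continuity of $w$, we have $U\{w(t',\cdot)\in J\}\le Ce^{-t'}$ for all $J\in\J_{t'}(2)$ and all $t'\ge t$ close to $t$. Hence $D(t')\le Cb\le\delta(t')$, and regularity extends beyond $t$. Regularity also passes to increasing limits of times, so it holds up to every $T$.

Proposition~\ref{prop:tie} now gives $u\le e^{-t}\le e^{-s/k}$. It also gives $\int_0^\infty\|v\|_\rho\,dt<\infty$, so the curve has finite length in $W_2$ and converges.
\end{proof}

No symmetry or continuity of the density is required. Some restriction on the density is, however, necessary.

\begin{proposition}[Failure far from the uniform design]\label{prop:fail}
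For every $k$ and every $\varepsilon>0$, there is a smooth positive initial density for which the $E$-flow satisfies $\FE(\rho_s)\le\varepsilon$ for all $s$.
\end{proposition}

\subsection{Random particles and the optimal rate}

For an empirical design, the windows depend on the sample through the whole history of the control. We must control $D(t)$ until they contain only a bounded number of points. The next proposition shows that replacing one particle moves the windows by about $1/N$, apart from a second-order effect of the transient.

Fix $T\ge0$ and take
\begin{equation}\label{eq:delta}
\delta(t)=b_1e^{(t-T)/4},\qquad \kappa=b_2e^{-T/2},\qquad \tau=C_2\kappa,\qquad \tau'=C_1\tau.
\end{equation}
Here $b_1$ is sufficiently small in terms of $k$, and $b_2$ is sufficiently small in terms of $k$ and $b_1$.

\begin{proposition}[Stability of the windows]\label{prop:stable}
Let two equal-weight $N$-point designs differ in at most $p$ points, and let both be regular up to $t_*\in[\tau',T]$. Denote their straightened coordinates by $w$ and $\tilde w$. If $p/N+\tau^2\le cb_1e^{-t_*}$, then
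\[
\sup_{x\in\Omega}|w(t_*,x)-\tilde w(t_*,x)|\le C(p/N+\tau^2).
\]
\end{proposition}

The following lemma converts stability into a deviation bound. Its resampling argument is modelled on proofs that stability implies generalization \citep{be,bassily}. It requires stability only within the event being bounded.

\begin{lemma}[Counts in stable random sets]\label{lem:count}
Let $\mathcal B\subset\Omega^N$ be a Borel set, let $\ell\ge0$ be an integer, and let $0<a<b$. For $y\in\mathcal B$, let $E_y^-,E_y,E_y^+\subset\Omega$ depend measurably on $y$. Suppose that $E_y^-\subset E_{y'}\subset E_y^+$ whenever $y,y'\in\mathcal B$ differ in at most $2\ell$ entries. Write $n_y=\#\{i:y_i\in E_y\}$, and suppose that one of the following holds:

\noindent(i) $n_y\ge b+\ell$ and $NU(E_y^+)\le a$ for all $y\in\mathcal B$;

\noindent(ii) $n_y\le a-\ell$ and $NU(E_y^-)\ge b$ for all $y\in\mathcal B$.

\noindent Then $U^{\otimes N}(\mathcal B)\le(a/b)^\ell$.
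\end{lemma}

\begin{proof}
Let $d(z)$ be the Hamming distance from $z$ to $\mathcal B$. When $d(z)\le\ell$, assign to $z$ the three sets of a nearest point of $\mathcal B$. Let $Y$ have law $U^{\otimes N}$, let $Y^i$ be $Y$ with its $i$th entry resampled, and put $p_j=\pr\{d(Y)\le j\}$. For $j<\ell$, case (i) gives
\[
bp_j\le\sum_i\pr\{d(Y)\le j,\ Y_i\in E_Y\}
\le\sum_i\pr\{d(Y^i)\le j+1,\ Y_i\in E^+_{Y^i}\}\le ap_{j+1}.
\]
The middle inequality holds because the two nearest points differ in at most $2j+2\le2\ell$ entries. The last holds because $Y_i$ is independent of $Y^i$. Case (ii) gives, in the same way,
\[
bp_j\le\sum_i\pr\{d(Y^i)\le j,\ Y_i\in E^-_{Y^i}\}
\le\sum_i\pr\{d(Y)\le j+1,\ Y_i\in E_Y\}\le ap_{j+1}.
\]
Hence $p_0\le(a/b)^\ell p_\ell$.
\end{proof}

\begin{theorem}[Gap of the particle flow]\label{thm:particles}
Start the $E$-flow from $N$ independent uniform particles. There are $c,C>0$, depending only on $k$, such that for all $N\ge1$ and $s\ge0$,
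\[
\pr\bigl\{1-\FE(\rho_s)>e^{-s/k}\bigr\}\le C\exp\bigl(-cNe^{-s/k}\bigr).
\]
\end{theorem}

\begin{proof}
Put $T=s/k$ and $r=Ne^{-T}$. We may assume that $r\ge1$. By Proposition~\ref{prop:tie} and monotonicity of $\FE$ along the flow, it suffices to show that the sample is regular up to $T$, for the choices \eqref{eq:delta}, with probability at least $1-Ce^{-cr}$. Hoeffding's inequality gives this probability bound for regularity up to $0$.

Let $\gamma>0$ be a small constant, and take $b_2$ so small that $\tau'<\gamma$. Fix a grid time $t\in\{0,\gamma,2\gamma,\ldots\}\cap[0,T]$. Write $\delta=\delta(t)$ and $n=Ne^{-t}$, and let $\mathcal R$ be the set of samples that are regular up to $t$.

Fix $J\in\J_t(4)$. For $y\in\mathcal R$ let $E_y=\{x:w^y(t,x)\in J\}$, where $w^y$ is generated by the sample $y$. Define $E_y^\pm$ by moving every endpoint of $J$ outwards or inwards by $c_1\delta e^{-t}$. For small $c_1$, Lemma~\ref{lem:straight}(ii) gives
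\[
NU(E_y)\le Cn,\qquad NU(E_y^+\setminus E_y^-)\le\delta n/100.
\]
Let $\ell=\lfloor c_2\delta n\rfloor$ with $c_2\le1/100$. Since $\delta e^{-t}\ge b_1e^{-T}$,
\[
2\ell/N+\tau^2\le(2c_2+Cb_2^2/b_1)\,\delta e^{-t}.
\]
For small $c_2$ and $b_2$, Proposition~\ref{prop:stable} therefore gives the inclusions required in Lemma~\ref{lem:count}. At $t=0$ they are trivial, as $w(0,x)=x$.

Split $\mathcal R$ into at most $C/\delta$ classes, on each of which $NU(E_y)$ lies in an interval $[m,m+\delta n/100]$. Within a class, the samples with $n_y>NU(E_y)+\delta n/10$ satisfy case (i) of the lemma, with $a=m+0.02\,\delta n$ and $b=m+0.09\,\delta n$. Those with $n_y<NU(E_y)-\delta n/10$, if there are any, satisfy case (ii), with $a=m-0.08\,\delta n$ and $b=m-0.01\,\delta n$. In both cases $a/b\le1-c\delta$. Thus
\[
U^{\otimes N}\{y\in\mathcal R:|n_y-NU(E_y)|>\delta n/10\}\le C\delta^{-1}e^{-c\delta^2n}.
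\]

There is a family of at most $C\delta^{-2k}$ boxes in $\J_t(4)$ that brackets $J\cap2\Omega$ for every $J\in\J_t(3)$, with bracket volume at most a prescribed small multiple of $\delta e^{-t}$. To construct it, use mesh $c\delta e^{-t}$ for the thin side and $c\delta$ for the others. Hence, outside an event of probability $C\delta^{-2k-1}e^{-c\delta^2n}$, regularity up to $t$ implies
\begin{equation}\label{eq:grid}
|(\rho_0-U)\{w(t,\cdot)\in J\}|\le\delta e^{-t}/5,\qquad J\in\J_t(3).
\end{equation}
Since $\delta^2n=b_1^2re^{(T-t)/2}$, these probabilities sum over the grid to at most $Ce^{-cr}$.

Outside all the exceptional events, let $t_*\le T$ be the largest time up to which the sample is regular. Suppose that $t_*<T$, and let $t$ be the last grid time not exceeding $t_*$. For $t'$ between $t$ and a time slightly beyond $t_*$, Proposition~\ref{prop:tie} gives
\[
\sup_x|w(t',x)-w(t,x)|\le C(\gamma+b_2/b_1)\,\delta(t)e^{-t}.
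\]
The term $b_2/b_1$ accounts for the interval $[0,\tau]$ when $t=0$. Enlarge and shrink a box of $\J_{t'}(2)$ by this amount, and apply \eqref{eq:grid} and Lemma~\ref{lem:straight}(ii). For small $\gamma$ and $b_2/b_1$, this yields
\[
D(t')\le e^{\gamma}\{1/5+C(\gamma+b_2/b_1)\}\,\delta(t)\le\delta(t').
\]
This contradicts the definition of $t_*$.
\end{proof}

\begin{corollary}[Optimal rates]\label{cor:rate}
In the setting of Theorem~\ref{thm:particles}, let $s\ge k\log N$, and let $\hat\rho_s$ be obtained by rounding $\rho_s$. Then
\[
\mathbb E\{1-\FE(\rho_s)\}\le C/N,\qquad \mathbb E(1-\det M_{\hat\rho_s})\le C/N^2.
\]
For odd $N$, both orders are the best possible among equal-weight $N$-point designs.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:particles} at time $k\log(N/r)$, for $1\le r\le N$. By monotonicity, the gap $u$ of $\rho_s$ satisfies $\pr(Nu>r)\le Ce^{-cr}$. Hence $\mathbb Eu^2\le C/N^2$. Rounding changes each off-diagonal entry of $M$ by at most $2u$. By Proposition~\ref{prop:odd}, $M_{\hat\rho_s}$ therefore has unit diagonal and off-diagonal entries of size at most $3u$. Every non-identity term in the expansion of its determinant contains at least two such entries, so $1-\det M_{\hat\rho_s}\le Cu^2$. The last claim is Proposition~\ref{prop:odd}.
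\end{proof}

\section{Discussion}

For first-order regression on the cube with uniform initialization, the stationarity guarantee of \citet{shi} improves to optimality at the best order that holds for all $N$. No fixed smooth symmetric criterion has a flow with this property. In this example, following the nonsmooth criterion exactly determines the order of the final error.

The results concern the continuous-time flow with $k$ fixed. We have not estimated the dependence of the constants on $k$ or the effect of a finite step size. The proofs use the fact that $a_G$ is affine, and they do not cover the second-order response surface model.

\appendix
\numberwithin{equation}{section}

\section*{Appendices}

\section{Proofs for Section~\ref{sec:smooth}}

\subsection{Proof of Lemma~\ref{lem:exist}}

On $L^2(\rho_0;\R^k)$, let $\Psi(X)=\|X\|_{\rho_0}^2-\FE(X_\#\rho_0)$ if $X\in\Omega$ almost everywhere, and $\Psi(X)=\infty$ otherwise. We have $\lambda_{\min}(M)=\min\tr(GM)$ over positive semidefinite $G$ of unit trace, and $K\preceq I$ for every such $G$. Hence $\Psi$ is convex and lower semicontinuous. The set $2X-\partial\Psi(X)$ consists of the fields $a_G(X)-n$, where $G\in\mathcal G(M)$ and $n$ lies almost everywhere in the normal cone of $\Omega$ at $X$. By Moreau's decomposition, its element of least norm is the velocity of the $E$-flow.

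We use the following standard result on Lipschitz perturbations of maximal monotone operators \citep[Ch.~III]{brezis}. From every point of the domain of $\partial\Psi$, the inclusion $\partial_sX\in2X-\partial\Psi(X)$ has a unique locally Lipschitz solution. At every time its right derivative is the element of least norm. The distance between two solutions grows by a factor of at most $e^{2s}$ in time $s$.

This gives existence and uniqueness. Applying the distance bound to time shifts of one solution gives the bound on $m_\Omega$. The energy identity is Proposition~7 of \citet{shi}. Those authors define the flow through the continuity equation. By the superposition principle \citep[Theorem~8.2.1]{ags} and uniqueness of trajectories for given $(G_s)$, every solution in their sense has the form \eqref{eq:flow}.\qed

\begin{remark}[Measurability]
The minimizer $G_s$ need not be unique, and we fix one measurable choice for each initial design. For $N$-point designs, consider the pairs consisting of a sample and a function $(G_s)$ such that $G_s\in\mathcal G(M_{\rho_s})$ almost everywhere along \eqref{eq:flow}. Each pair solves the inclusion above. The pairs form a compact set when $(G_s)$ carries the weak-star topology, so the choice can be made Borel in the sample. The nearest points in Lemma~\ref{lem:count} can be chosen universally measurably, by the Jankov--von Neumann theorem.
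\end{remark}

\subsection{Proof of Lemma~\ref{lem:straight}}

The function $z_i=w_i/\alpha_i$ solves
\[
\dot z_i=(1+H_{ii})z_i+\sum_{j\ne i}H_{ij}X_j,\qquad z_i(0)=x_i.
\]
It therefore equals $X_i$ until $X_i$ first reaches $\pm1$. After time $\tau$ we have $\eta\le1/2$, so $|z_i|$ increases at rate at least $1/4$ whenever $|z_i|\ge3/4$. The same holds for $|X_i|$ until it reaches $1$, where it stays. This proves (i) unless the first hit occurs before $\tau$. In that case $X_i$ and $z_i$ are within $C\tau$ of the same endpoint at time $\tau$. Both have reached it by time $\tau+4C\tau$, which determines $C_1$.

For (ii), first let $t\le\tau'$. The map $x\mapsto w(t,x)-x$ is $C\tau$-Lipschitz. Extend it to $\R^k$ by composing with the projection onto $\Omega$. Then $w(t,\cdot)$ is a bi-Lipschitz bijection of $\R^k$ that changes volumes by a factor $1+O(\tau)$. For $t\ge\tau'$, part (i) gives
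\[
\dot w_i=\alpha_i\Bigl\{h_i+\sum_{j\ne0,i}H_{ij}\,\chi(w_j/\alpha_j)\Bigr\}.
\]
Use this equation to continue the extension. Its right-hand side is Lipschitz in $w$ and does not involve $w_i$, so its flow preserves volume.

Thus, for every $t\le T$, the extended map is a bijection that changes volumes by a factor $1+O(\tau)$ and moves points by at most $\beta$. The density of its law under $U$ is bounded, equals $2^{-k}\{1+O(\tau)\}$ on $(1-\beta)\Omega$, and vanishes outside $(1+\beta)\Omega$. A box in $\J_t(4)$ meets the shell between these two cubes in volume $O(\beta e^{-t})$. Indeed, its thin side can reach the shell only when $4e^{-t}\ge1/2$. This proves (ii).\qed

\subsection{Proof of Proposition~\ref{prop:linear}}

We use the following fact here and in Appendix~\ref{app:E}. A function of bounded variation on the line is a signed mixture of indicators of intervals. A bound on the discrepancy of boxes therefore also bounds, up to a constant, the discrepancy of products of bounded univariate functions of bounded variation.

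\textit{Step 1: The control is $O(\kappa)$.}
Let $M^\alpha=\diag\{1,(1-2\alpha/3)I\}$ for $0\le\alpha\le1$. Near this compact segment, $\tr K$ is bounded above and away from zero, and $(H,h)$ is a $C^1$ function of $M$. By symmetry, this function vanishes on the segment.

Put $a(t)=|M(t)-M^{\exp(-t)}|$. As long as $a$ is small, $\eta\le Ca\le1/2$. The control is then $0$-admissible and $e^{-3t/2}\le\alpha_i\le e^{-t/2}$. Both $\beta(t)$ and $|\alpha_i-e^{-t}|$ are at most $\int_0^te^{-\sigma/2}\eta(\sigma)\,d\sigma$. By Lemma~\ref{lem:straight}(i), $X_i$ lies between the two functions $\chi\{(x_i\pm\beta)/\alpha_i\}$. By (a), their difference has $\rho_0$-integral $O(\beta+\kappa)$. Under $U$, the variables $\chi(x_i/\alpha_i)$ are independent and symmetric, with variances $1-2\alpha_i/3$. Consequently
\[
a(t)\le C\kappa+C\int_0^te^{-\sigma/2}a(\sigma)\,d\sigma.
\]
Gronwall's inequality shows that, for small $\kappa$, the flow exists for all times and $a+\eta+\beta+|\alpha_i-e^{-t}|\le C\kappa$.

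The function $h_i$ is odd under a sign change of factor $i$ and even under the other sign changes. The only entry of $M$ with this parity is $\mu_i$. Hence, uniformly in $t$,
\begin{equation}\label{eq:gain}
h_i=-\phi(\alpha_i)\mu_i+o(\kappa),
\end{equation}
where $\phi(\alpha)=-\partial h_i/\partial\mu_i$ evaluated at $M^\alpha$. The function $\phi$ is continuous on $[0,1]$ and does not depend on $i$.

\textit{Step 2: Expansion of the mean.}
Fix $i$. Partition the range of the other coordinates into a symmetric grid of cells of side $y$. For a cell with centre $z$, put
\[
b_z(t)=\Theta_{i0}(t)+\sum_{j\ne0,i}\int_0^t\chi(z_j/\alpha_j)\,d\Theta_{ij}=O(\kappa).
\]
On this cell,
\begin{equation}\label{eq:cell}
|w_i-x_i-b_z|\le C\kappa\int_0^\infty\min\{2,(y+C\kappa)e^{3\sigma/2}\}\,e^{-\sigma/2}\,d\sigma\le C\kappa(y+\kappa)^{1/3}.
\end{equation}
For a constant $b=O(\kappa)$ and $0<\alpha\le1$,
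\[
\chi\{(x_i+b)/\alpha\}-\chi(x_i/\alpha)=\frac1\alpha\int_{-\alpha}^{\alpha}\bigl(1_{\{x_i>q-b\}}-1_{\{x_i>q\}}\bigr)\,dq.
\]
The $U$-integral of this function over a cell is $bU(\text{cell})+O(\kappa^2)$. By (b), its $\rho_0$-integral differs from this by $o(\kappa)$, uniformly in $\alpha$ and $b$.

Now bracket $X_i=\chi(w_i/\alpha_i)$ using \eqref{eq:cell}, and sum over the cells. By oddness, $\sum_zb_zU(\text{cell})=\Theta_{i0}$. Letting $\kappa\to0$ and then $y\to0$ gives, uniformly in $t$,
\begin{equation}\label{eq:mean}
\mu_i(t)=Z\{\alpha_i(t)\}+\Theta_{i0}(t)+o(\kappa),\qquad Z(\alpha)=\int\chi(x_i/\alpha)\,d\rho_0.
\end{equation}
Within each cell, the set $\{|w_i|<\alpha_i\}$ confines $x_i$ to an interval of length $2\alpha_i+C\kappa(y+\kappa)^{1/3}$. The same argument therefore gives $\limsup_{t\to\infty}(1-S_{ii})=o(\kappa)$.

\textit{Step 3: Solution of the linearized equation.}
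Use $\alpha=\alpha_i(t)$ as the independent variable. By \eqref{eq:gain} and \eqref{eq:mean},
\[
d\Theta_{i0}/d\alpha=\phi(\alpha)\{Z(\alpha)+\Theta_{i0}\}+o(\kappa),
\]
with $\Theta_{i0}=0$ at $\alpha=1$. Solving this equation and letting $\alpha\to0$ in \eqref{eq:mean} gives the claim, with
\[
\psi(z)=\sgn(z)-\int_0^1\phi(\alpha)\exp\Bigl(-\int_0^\alpha\phi\Bigr)\chi(z/\alpha)\,d\alpha\quad(z\ne0),\qquad\psi(0)=0.
\]
The integral is continuous in $z$, so $\psi$ has a jump of size $2$ at the origin.\qed

\section{Proofs for Section~\ref{sec:E}}\label{app:E}

\subsection{Proof of Proposition~\ref{prop:tie}}

The case $T=0$ is immediate, so assume that $T>0$. We choose a small $\varepsilon$ in terms of $k$, and then $\bar\delta$ much smaller than $\varepsilon$. The constants below do not depend on these choices.

For $1\le i\le k$, let $Q^i=\int_{|x_i|<1}ff^\T d\rho$, with rows and columns indexed by $0,\ldots,k$. The projection $\Pi$ does not affect free coordinates, and $\tr H=0$. Hence, if $Q^i\succeq qI$ for all $i$, then
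\begin{equation}\label{eq:lower}
\|v\|_\rho^2\ge q\,(k+\|H\|^2+\|h\|^2).
\end{equation}

\textit{Step 1: The tie forms by time $\tau$.}
Speeds are bounded, so for $t\le\varepsilon$ we have
\begin{equation}\label{eq:early}
M=M_U+O(\kappa+t),\qquad u=2/3+O(\kappa+t),\qquad \theta=O(\kappa+t).
\end{equation}
Since $D(0)\le\delta(0)$, the mass on the boundary is $O\{t+\delta(0)\}$. Thus $Q^i\succeq(1/3-C\varepsilon)I$ and $\|x-\theta\|_\rho^2\le k/3+C\varepsilon$.

While $R\ne0$, the matrix $K$ is singular, so $H$ has the eigenvalue $-1$. Then \eqref{eq:lower} gives $\|v\|_\rho^2\ge(k+1)/3-C\varepsilon$. Differentiating $\tr R=\tr S-k(1-u)-\|\mu\|^2/u$ and using \eqref{eq:feedback}, we obtain
\[
\tr\dot R=2\langle x-\theta,v\rangle_\rho+(k+\|\theta\|^2)\dot u
\le2\|v\|_\rho\bigl\{\|x-\theta\|_\rho-(1-C\varepsilon)\|v\|_\rho\bigr\}\le-c.
\]
As $\tr R(0)\le C\kappa$, the matrix $R$ vanishes at some time $t_0\le C_2\kappa=\tau$. This defines $C_2$.

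\textit{Step 2: Moments of the free coordinates.}
Put $\zeta(t)=\delta(t)+\tau+\beta(t)$. Let $t_1\le T$ be the largest time such that, on $[0,t_1]$,
\begin{equation}\label{eq:boot}
\zeta+|\theta|+\max_i|e^t\alpha_i-1|+|e^tu-2/3|\le\varepsilon.
\end{equation}
The lifetime extends beyond $t_1$. For $t\le\tau'$, the left-hand side is $O\{\delta(t)\}$ by \eqref{eq:early}. We may therefore assume that $t_1\ge\tau$.

Suppose that $t<t_1$ and that the control is $\tau$-admissible on $[0,t]$. Regularity and Lemma~\ref{lem:straight}(ii) give
\begin{equation}\label{eq:law}
\rho_0\{w(t,\cdot)\in J\}=U(J)+O(\zeta e^{-t}),\qquad J\in\J_t(2).
\end{equation}
If $w$ had law $U$, the variables $\chi(w_j/\alpha_j)$ would be independent. Each would be uniform on $(-1,1)$ with probability $\alpha_j$, and a random sign otherwise. For $t\ge\tau'$, Lemma~\ref{lem:straight}(i) and \eqref{eq:law} therefore yield
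\begin{equation}\label{eq:Q}
Q^i_{jl}=\alpha_iq^i_jI_{jl}+O(\zeta e^{-t}),\qquad 1-S_{ii}=2\alpha_i/3+O(\zeta e^{-t}),
\end{equation}
where $q^i_0=1$, $q^i_i=1/3$ and $q^i_j=1-2\alpha_j/3\ge1/3$ for $j\ne0,i$. They also yield
\begin{equation}\label{eq:layer}
\rho\{1-\varepsilon<|x_i|<1\}\le C\varepsilon e^{-t}.
\end{equation}
For $t<\tau'$, the same estimates follow from $X=x+O(\tau)$ and $D(0)\le\delta(0)$.

\textit{Step 3: The tie persists.}
Let $t\in[t_0,t_1)$. Suppose that $R(t)=0$ and that the control is $\tau$-admissible on $[0,t]$. Then $K=I/(k+\|\theta\|^2)$ is feasible at time $t$. Since $|\theta_i|<1$, the field $\Pi(x-\theta)$ vanishes in every coordinate that is not free. By \eqref{eq:Q},
\[
m_\Omega^2\le(2/k)^2\|\Pi(x-\theta)\|_\rho^2\le(2/k)^2(k/3+C\varepsilon)e^{-t}.
\]
We have $\|v\|_\rho=km_\Omega/(2\tr K)$ and $\tr K\ge1-C\varepsilon$. Lemma~\ref{lem:exist} therefore gives $\|v\|_\rho^2\le(k/3+C\varepsilon)e^{-t}$ on a short interval after $t$.

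On a short enough interval, the particles with $|X_i(t)|\le1-\varepsilon$ keep coordinate $i$ free and move by less than $\varepsilon$. By \eqref{eq:Q} and \eqref{eq:layer}, these particles alone ensure that $Q^i\succeq(1/3-C\varepsilon)e^{-t}I$. Comparison with \eqref{eq:lower} gives $\|H\|^2+\|h\|^2\le C\varepsilon$. Hence $\eta\le1/2$ and $K$ is nonsingular on this interval, which forces $R=0$.

Admissibility and the equation $R=0$ pass to increasing limits of times. It follows that $R=0$, and $\eta\le1/2$ almost everywhere, on $[t_0,t_1]$.

\textit{Step 4: The tie determines the control.}
Work on $[\tau,t_1)$, and put $\omega=\zeta+\|\theta\|^2$. The tie reads
\begin{equation}\label{eq:tie}
S=(1-u)I+\mu\mu^\T/u.
\end{equation}
Its diagonal and \eqref{eq:Q} give $2\alpha_i/3=u+O(\omega e^{-t})$. Since $\prod_i\alpha_i=e^{-kt}$,
\begin{equation}\label{eq:alpha}
e^t\alpha_i=1+O(\omega),\qquad e^tu=2/3+O(\omega).
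\end{equation}
As $\eta\le1/2$, we have $v_i=1_{\{|x_i|<1\}}\sum_{l=0}^k(I_{il}+H_{il})x_l$. Thus $\|v\|_\rho^2$ and $\dot u$ are $O(e^{-t})$. By \eqref{eq:Q},
\[
\dot\mu_i=\alpha_ih_i+O(\zeta e^{-t}),\qquad
\dot S_{ij}=(\alpha_iq^i_j+\alpha_jq^j_i)(I_{ij}+H_{ij})+O(\zeta e^{-t}).
\]
On the other hand, $h=O(|\theta|)$, so differentiating \eqref{eq:tie} gives
\[
\dot S=-\dot uI+\theta\dot\mu^\T+\dot\mu\theta^\T-\dot u\,\theta\theta^\T=-\dot uI+O(\omega e^{-t}).
\]
Comparing off-diagonal entries gives $H_{ij}=O(\omega)$. Comparing diagonal entries gives $-e^t\dot u=2(1+H_{ii})/3+O(\omega)$ for each $i$. Since $\tr H=0$, we obtain $-e^t\dot u=2/3+O(\omega)$ and $H_{ii}=O(\omega)$. By \eqref{eq:feedback}, $h=-\theta+O(\omega)$. Therefore
\begin{equation}\label{eq:theta}
\dot\theta=\dot\mu/u-\theta\dot u/u=-\tfrac32\theta+\theta+O(\omega)=-\tfrac12\theta+O(\omega).
\end{equation}

\textit{Step 5: Closing the estimates.}
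For small $\varepsilon$, \eqref{eq:theta} gives $d\|\theta\|/dt\le-\|\theta\|/4+C\zeta$. The function $\zeta$ is nondecreasing and $\theta(\tau)=O(\tau)$, so $|\theta|\le C\zeta$. Hence $\omega+\eta+|\dot\theta|\le C\zeta$, and
\[
\beta(t)\le C\delta(0)+C\int_0^te^{-\sigma}\{\delta(\sigma)+\beta(\sigma)\}\,d\sigma.
\]
Gronwall's inequality gives $\zeta(t)\le C\delta(t)$. By \eqref{eq:alpha}, the left-hand side of \eqref{eq:boot} is at most $C\delta(t)\le C\bar\delta<\varepsilon$. Hence $t_1=T$, and all the assertions follow.\qed

\subsection{Proof of Proposition~\ref{prop:fail}}

We prove the bound $4\varepsilon$ for $\varepsilon<1/4$; constants in this proof may depend on $\varepsilon$. Under $\bar\rho$, let $x_1$ equal $1$ with probability $1-\varepsilon$ and $0$ otherwise, and let the other coordinates be independent and uniform. The smallest eigenvalue is at most $1-\mu_1=\varepsilon$. It is simple and belongs to the block of $(1,x_1)$. Thus $R_{11}=0$, so $u(1-\theta_1^2)=1-S_{11}>0$ and $\theta_1<1$. By continuity, for all designs near $\bar\rho$, the first component of $a_G$ is at least $c$ on $\{x_1\ge1-c\}$.

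Replace the law of $x_1$ by a smooth positive density that is sufficiently close to it in $W_2$. Since speeds are bounded, the flow stays near $\bar\rho$ for a fixed time. During that time, mass at least $1-2\varepsilon$ reaches the face $x_1=1$.

By uniqueness, the flow is invariant under sign changes of $x_2,\ldots,x_k$. The map $G\mapsto\|\Pi a_G\|_\rho$ is convex, so $G_s$ can be taken to be invariant as well. The first component of $a_G$ is then $2K_{11}(x_1-\theta_1)$, and $|\theta_1|\le1$ by Proposition~\ref{prop:odd}. No mass leaves the face, so $u\ge\mu_1\ge1-4\varepsilon$ from then on. Monotonicity of $\FE$ covers the earlier times.\qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Tildes refer to the second design. Write $\Delta g=g-\tilde g$, where both terms are taken at the same clock time and the same $x$. For $t\ge\tau'$, put
\[
d_0=p/N+\tau^2,\qquad d(t)=d_0+\max_{\tau'\le\sigma\le t}|\Delta\Theta(\sigma)|.
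\]
Note that $\Delta\Theta_{ii}=-\Delta\alpha_i$. Initially $d(\tau')\le d_0+C\tau<b_1e^{-\tau'}$. We work at times $t<t_*$ such that
\begin{equation}\label{eq:dsmall}
d(\sigma)\le b_1e^{-\sigma},\qquad \tau'\le\sigma\le t.
\end{equation}
Proposition~\ref{prop:tie} applies to both flows, and $\int_0^T\delta\le4b_1$. For a constant $L\ge1$ to be chosen, define the nondecreasing function
\[
\xi(t)=d_0+(b_1+e^{-L})\,d(t)+\int_{\tau'}^{\min(t,L)}d(\sigma)\,d\sigma.
\]
We show that $\Delta\Theta(t)=O\{\xi(t)\}$, with a constant independent of $L$, $b_1$ and $b_2$.

\textit{Step 1: Integration by parts.}
Let $g$ be one of $X_j(\cdot,x)$, $\alpha_j/\alpha_i$ or $\theta_j$. On $[0,\tau']$, both $g$ and $\tilde g$ are within $O(\tau)$ of a common constant, and $\Theta$ and $\tilde\Theta$ have variation $O(\tau)$. Hence
\begin{equation}\label{eq:parts}
\Delta\int_0^tg\,d\Theta_{il}=g(t)\Delta\Theta_{il}(t)-\int_{\tau'}^t\Delta\Theta_{il}\,dg+\int_{\tau'}^t\Delta g\,d\tilde\Theta_{il}+O(\tau^2).
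\end{equation}
For $l\ne i$ and $\sigma\ge\tau'$, we have $|d\tilde\Theta_{il}|\le Ce^{-\sigma}\delta(\sigma)\,d\sigma$.

Let $i,j\ge1$ be distinct. Symmetry of $H$ gives $\Theta_{ji}=\int g\,d\Theta_{ij}$ with $g=\alpha_j/\alpha_i$. This function equals $1+O(b_1)$, has variation $O(b_1)$, and satisfies $|\Delta g|\le Ce^\sigma d$. Thus
\begin{equation}\label{eq:sym}
\Delta\Theta_{ji}=\Delta\Theta_{ij}+O(\xi).
\end{equation}

\textit{Step 2: Difference of the straightened coordinates.}
By Lemma~\ref{lem:straight}(i),
\begin{equation}\label{eq:dX}
|\Delta X_j(\sigma,x)|\le Ce^\sigma\{|\Delta w_j(\sigma,x)|+|\Delta\alpha_j(\sigma)|\}.
\end{equation}
A free coordinate satisfies $|\dot X_j-X_j|\le\eta$, and so $|\dot X_j|\le d|X_j|/d\sigma+2\eta$. The variation of $X_j$ on $[\tau',t]$ is therefore at most $C$.

Let $W$ be the supremum of $|\Delta w|$ over $[\tau',t]\times\Omega$. Applying \eqref{eq:parts} with $g=X_j$ gives $W\le Cd(t)+Cb_1W$. For small $b_1$,
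\begin{equation}\label{eq:W}
W\le Cd(t).
\end{equation}
If $t>L$ and $X_j$ moves after time $L$, then $|w_j(L)|<\alpha_j(L)\le2e^{-L}$, and hence $|w_j(t)|\le3e^{-L}$. Splitting the first integral on the right of \eqref{eq:parts} at $L$ gives
\begin{equation}\label{eq:dw}
\Delta w_i(t)=\sum_{j\ne i}X_j(t)\Delta\Theta_{ij}(t)+O\Bigl\{\xi(t)+d(t)\sum_{j\ne0,i}1_{\{|w_j(t)|\le3e^{-L}\}}\Bigr\}.
\end{equation}

\textit{Step 3: Difference of the information matrices.}
We distinguish three sets of initial points, using \eqref{eq:dsmall} and \eqref{eq:W}. Where $|w_i|>\alpha_i+Cb_1e^{-t}$, we have $\Delta X_i=0$. Where $|w_i|<\alpha_i-Cb_1e^{-t}$, coordinate $i$ is free in both flows and
\[
\Delta X_i=(\Delta w_i+X_i\Delta\Theta_{ii})/\tilde\alpha_i.
\]
By \eqref{eq:law}, the remaining points have $\rho_0$-mass $O(b_1e^{-t})$.

Everywhere $|\Delta X_i|\le Ce^td$, by \eqref{eq:dX}. For $j\ne0,i$, the set $\{|w_i|<\alpha_i,\ |w_j|\le3e^{-L}\}$ has mass $O\{(e^{-L}+b_1)e^{-t}\}$, again by \eqref{eq:law}. Combining these facts with \eqref{eq:dw} and \eqref{eq:Q}, we obtain, for $0\le j\le k$,
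\[
\int X_j\,\Delta X_i\,d\rho_0=\tilde\alpha_i^{-1}\sum_{l=0}^kQ^i_{jl}\Delta\Theta_{il}+O(\xi)=q^i_j\Delta\Theta_{ij}+O(\xi).
\]
Also $\int|\Delta X|\,d\rho_0\le Cd$ and $\int|\Delta X|^2d\rho_0\le Ce^td^2\le Cb_1d$. Replacing $\tilde\rho_0$ by $\rho_0$ in the integral that defines $\tilde M$ changes it by $O(p/N)$. Hence $|\Delta M|+|\Delta u|\le Cd$, and
\begin{equation}\label{eq:dM}
\Delta\mu_i=\Delta\Theta_{i0}+O(\xi),\qquad
\Delta S_{ij}=q^i_j\Delta\Theta_{ij}+q^j_i\Delta\Theta_{ji}+O(\xi).
\end{equation}

\textit{Step 4: Use of the tie.}
Both flows satisfy \eqref{eq:tie}, and
\[
\Delta(\mu_i\mu_j/u)=\theta_j\Delta\mu_i+\tilde\theta_i(\Delta\mu_j-\theta_j\Delta u)=O(b_1d).
\]
Thus $\Delta S=-\Delta u\,I+O(\xi)$. For distinct $i,j\ge1$, equations \eqref{eq:sym} and \eqref{eq:dM} give $\Delta\Theta_{ij}=O(\xi)$. The diagonal gives $\Delta\alpha_i=\frac32\Delta u+O(\xi)$ for every $i$. Since $\prod_i\alpha_i=\prod_i\tilde\alpha_i$, the numbers $\Delta\alpha_i$ cannot all be positive or all be negative. Therefore $\Delta u=O(\xi)$ and $\Delta\Theta_{ii}=O(\xi)$.

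\textit{Step 5: Use of the feedback.}
By \eqref{eq:feedback}, $\Theta_{i0}=-\sum_{j\ge1}\int_0^t\theta_j\,d\Theta_{ij}$. The function $\theta$ has size and variation $O(b_1)$ on $[\tau',t]$, and
\[
\Delta\theta_j=(\Delta\mu_j-\theta_j\Delta u)/\tilde u=O(e^\sigma d).
\]
By \eqref{eq:parts}, the terms with $j\ne i$ contribute $O(\xi)$ to $\Delta\Theta_{i0}$. For $j=i$, use $d\tilde\Theta_{ii}/\tilde u=[3/2+O\{\delta(\sigma)\}]\,d\sigma$ and $\theta_i=O\{\delta(\sigma)\}$. This gives
\[
\Delta\Theta_{i0}(t)=-\tfrac32Y(t)+O(\xi),\qquad Y(t)=\int_{\tau'}^t\Delta\mu_i\,d\sigma.
\]
By \eqref{eq:dM}, $\dot Y=-\frac32Y+O(\xi)$. As $\xi$ is nondecreasing, $Y=O(\xi)$, and hence $\Delta\Theta_{i0}=O(\xi)$.

\textit{Step 6: Conclusion.}
We have proved that $d(t)\le C\xi(t)$. Choose $L$ large and $b_1$ small, so that $C(b_1+e^{-L})\le1/2$. Then
\[
d(t)\le Cd_0+C\int_{\tau'}^{\min(t,L)}d(\sigma)\,d\sigma.
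\]
Since $L$ depends only on $k$, Gronwall's inequality gives $d(t)\le Cd_0$. For a small enough constant $c$ in the hypothesis, this is at most $b_1e^{-t_*}/2$. By continuity, \eqref{eq:dsmall} holds throughout $[\tau',t_*]$. The proposition follows from \eqref{eq:W}.\qed

\end{document}
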